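# Tree Learning with Partial Credit: What Is a $k$-Tuple Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a hierarchical tree on $n$ points from labeled $k$-tuples takes $\Omega(n)$ samples for every $k\le n/2$ when a prediction is scored as right or wrong. We ask what happens when it is scored by its distance from the label. For the triplet distance, we determine the optimal PAC, agnostic PAC and online bounds up to constant factors: in each, $n$ is replaced by $n/k$. For the stricter leaf-removal distance, we give a polynomial-time online algorithm that misplaces $O(n\log^3 n)$ leaves in total, whatever the sizes of the tuples. Hence $\widetilde\Theta(n/(k\epsilon))$ samples are necessary and sufficient in the realizable case. In the agnostic case, with non-binary trees allowed, almost all of this gain disappears: for every $\gamma>0$, at least $n/(k^{\gamma}\epsilon^2)$ samples are needed once $\epsilon\le 1/\mathrm{polylog}(k)$. The reason is that the leaf-removal distance can simulate the decoder of a locally decodable code.

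## 1 Introduction

Large hierarchies are usually assembled from smaller ones. An annotator arranges one page of images, or a biologist infers a tree on the species for which one gene has been sequenced. In such applications the size $k$ of a labeled tuple can be large, and one would like larger tuples to reduce the number of labels needed.

Avdiukhin et al. (2023) proved two results that point in opposite directions. Any $\lceil (n-1)/(k-2)\rceil$ tuples admit contradictory labels, so a $k$-tuple constrains a tree as much as $k-2$ triplets. Yet the Natarajan dimension is at least $n-k+1$, and they note that the factor $k-2$ is therefore lost in the sample complexity. Their lower bound uses tuples that share $k-1$ points. A learner that places all leaves but one correctly is counted as wrong.

In this paper we ask whether the factor returns when predictions receive partial credit. We use two standard distances between trees on the same $k$ leaves:

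- The *triplet distance* is the fraction of triplets on which the trees differ.
- The *leaf-removal distance* is the smallest number of leaves whose deletion makes the trees equal. We call these leaves *misplaced*, and divide their number by $k$ to obtain a loss in $[0,1]$.

The second is much stricter. If we swap the leaves of a ladder (a caterpillar tree) in consecutive pairs, an $O(1/k)$ fraction of the triplets changes, but about half of the leaves are misplaced.

### 1.1 Our Results

We make no assumption on the distribution of tuples. In particular, the points of a tuple may be arbitrarily correlated. Trees may be non-binary. In this overview $3\le k\le n/2$.

**PAC learning.** In the realizable case, a $k$-tuple is worth about $k$ triplets under both distances.

**Theorem 1.1** (Informal version of Theorem 3.1 and Corollary 4.4). *For the triplet distance, the sample complexity is $\Theta(\frac{n}{k\epsilon})$ in the realizable case and $\Theta(\frac{n}{k\epsilon^2})$ in the agnostic case. For the leaf-removal distance, the realizable sample complexity is $\frac{n}{k\epsilon}$ up to a factor $O(\log^3 n)$.*

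One might expect the remaining case to cost another factor $1/\epsilon$. It costs almost another factor $k$ as well.

**Theorem 1.2** (Informal version of Corollary 5.5). *Fix $\gamma\in(0,1]$. For large $k$ and $\epsilon\le(\log k)^{-20/\gamma}$, agnostic learning under the leaf-removal distance requires $\frac{n}{k^\gamma\epsilon^2}$ samples.*

For $k=n/2$ and a suitable $\epsilon=1/\mathrm{polylog}(n)$, realizable learning thus takes $\mathrm{polylog}(n)$ samples, while agnostic learning takes at least $n^{0.99}$. The lower bound is information-theoretic.

**Online learning.** The mistake bound $\Theta(n\log n)$ of Avdiukhin et al. survives, up to logarithmic factors, when every misplaced leaf counts as a separate mistake.

**Theorem 1.3** (Informal version of Theorem 4.3). *A polynomial-time algorithm misplaces $O(n\log^3 n)$ leaves in total on any realizable sequence of tuples of arbitrary sizes.*

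| | Right or wrong (Avdiukhin et al.) | Triplet distance | Leaf-removal distance, divided by $k$ |
|---|---|---|---|
| PAC realizable | $\Omega(\frac n\epsilon)$ | $\Theta(\frac{n}{k\epsilon})$ | $\Omega(\frac{n}{k\epsilon})$, $O(\frac{n\log^3 n}{k\epsilon})$ |
| PAC agnostic | $\Omega(\frac n{\epsilon^2})$ | $\Theta(\frac{n}{k\epsilon^2})$ | $\Omega(\frac{n}{k^\gamma\epsilon^2})^\dagger$, $O(\frac{n\log(k/\epsilon)}{\epsilon^2})$ |
| Online realizable | $\Theta(n\log n)$ for constant $k$ | $\Theta(\frac nk\log\frac nk)$ | $\Omega(\frac nk\log\frac nk)$, $O(\frac nk\log^3 n)$ |

*Table 1: Sample complexity and total online loss. (†) In the range of Theorem 1.2.*

### 1.2 Our Techniques

**Sampling points.** If each point is kept with probability $1/k$, a $k$-tuple becomes a uniformly random one of its triplets with constant probability. This reduces the triplet distance to triplet learning on about $n/k$ points. It does not work for leaf removal, since the sample rarely contains both leaves of a swapped pair.

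**Disjoint mistakes.** Many misplaced leaves imply many *disjoint* mispredicted triplets. We represent every tree by a positive semidefinite matrix with diagonal $O(\log n)$, from which each triplet constraint is read off by a linear test. Disjoint tests add up to a matrix of norm at most $1$. A single matrix multiplicative weights step therefore makes progress on all of them, even when they are perfectly correlated.

**Local decoding.** For trees of depth two, the leaf-removal distance is given by a maximum-weight matching. We design random labels for which its expectation computes the parity checks of a Reed–Muller code. The best tree on one $k$-tuple then encodes $k^{1-\gamma}$ bits, and each label carries information about at most one of them.

### 1.3 Related Work

The closest work is that of Avdiukhin et al. (2023). Arvanitakis et al. (2026) extended the linear bound on the Natarajan dimension to unrooted quartets, and gave an efficient learner for uniformly random noisy quartets. Dasgupta and Luby (2017) study a model in which an expert corrects one triplet of a displayed subtree. To our knowledge, no earlier distribution-free bound for tree learning improves with $k$. Bounds that improve with the size of an example are known in structured prediction under weak dependence within the example (London et al., 2016).

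The triplet distance was studied by Critchlow et al. (1996). The leaf-removal distance is the complement of the maximum agreement subtree (Finden and Gordon, 1985). Chauve et al. (2017) study the corresponding consensus problem computationally.

Our sampling argument is in the style of Clarkson and Shor (1989). Our online algorithm uses heavy paths (Sleator and Tarjan, 1983), matrix multiplicative weights (Tsuda et al., 2005; Arora and Kale, 2007), and a second-order correction as in Cesa-Bianchi et al. (2007). The semidefinite representation of linear orders is due to Hazan et al. (2012), who predict one pairwise comparison per round.

Locally decodable codes were defined by Katz and Trevisan (2000). Our use of disjointness parallels lower bounds for two-query codes (Kerenidis and de Wolf, 2004). Briët et al. (2017) relate these codes to failures of uniform convergence. Such a failure alone does not rule out learning, and Lemma 5.3 supplies the additional step.

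## 2 Preliminaries

Let $V$ be a set of $n$ points. We treat tuples as sets and write $\log$ for $\log_2$.

A *hierarchical tree* on $A\subseteq V$ is a rooted tree with leaf set $A$ in which every internal node has at least two children. Its restriction $T|_U$ is obtained by keeping the leaves in $U$ and suppressing nodes with one child. A tree gives each triplet one of four *orientations*. We write $[a,b|c]$ if $\mathrm{LCA}(a,b)$ is strictly below $\mathrm{LCA}(a,c)$, and $[a|b|c]$ if all three LCAs coincide. A tree is determined by the orientations of its triplets.

**Definition 2.1** (Losses). For trees $Y,Y'$ on a $k$-tuple $A$, let $\ell_{\rm tr}(Y,Y')$ be the fraction of triplets that they orient differently. Let
$$d(Y,Y')=\min\{|S| : Y|_{A\setminus S}=Y'|_{A\setminus S}\},\qquad \ell_{\rm lr}=d/k .$$

Both losses are metrics. Each leaf lies in a $3/k$ fraction of the triplets, so $\ell_{\rm tr}\le3\ell_{\rm lr}$.

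**Definition 2.2** (Sample complexity). An example is a pair $(A,Y)$, where $Y$ is a tree on the $k$-tuple $A$. A predictor, possibly randomized, maps $A$ to a tree on $A$. Its error is its expected loss. A tree $T$ on $V$ gives the predictor $A\mapsto T|_A$.

We let $m^a(\epsilon)$ be the least number of independent examples from which some learner, for every distribution, achieves expected error at most $\epsilon$ above that of the best tree. We define $m^r(\epsilon)$ in the same way for *realizable* distributions, where some tree has error zero. A subscript indicates the loss.

In the online setting, the learner receives a tuple in each round, predicts a tree on it, and then sees the label. A sequence is realizable if all labels are restrictions of one tree.

On $r$ points, the Natarajan dimension of triplets is at most $r$, also for non-binary trees (Avdiukhin et al., 2023). With four labels, the graph dimension and pseudo-dimension are then $O(r)$ (Ben-David et al., 1995). We use the following known facts.

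**Lemma 2.3.** *For triplets on $r$ points under the 0–1 loss:*

1. *A deterministic learner has expected error $O(r/m)$ after $m$ realizable examples (Rubinstein et al., 2009).*
2. *The expected maximum, over all trees, of the absolute difference between true and empirical error is $O(\sqrt{r/m})$ (the VC bound).*
3. *Trees orient any $M$ triplets in at most $(C(1+M/r))^r$ ways, for a universal constant $C$ (Haussler and Long, 1995).*
4. *The halving algorithm makes $O(r\log(2r))$ mistakes on a realizable sequence.*
5. *For $r\geq 6$, every realizable PAC learner needs $\Omega(r/\epsilon)$ examples, and every online learner makes $\Omega(r\log r)$ expected mistakes on some realizable sequence, even for binary trees (Avdiukhin et al., 2023).*

We also use a standard form of Assouad's lemma, proved in Appendix A.

**Lemma 2.4.** *Let $w\in\{\pm1\}^J$ be uniformly random and let $0<\beta\le1/2$. Suppose that each sample, with probability $\theta$, reveals a uniform index $i\in J$ and a random sign of mean $\beta w_i$, and otherwise reveals nothing. If $m\le |J|/(8\theta\beta^2)$, then any estimate $\phi_i\in[-1,1]$ computed from $m$ samples satisfies $\mathbb E[w_i\phi_i]\le 1/2$.*

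## 3 Triplet Distance

**Theorem 3.1.** *Let $3\le k\le n/2$ and let $\epsilon$ be smaller than a universal constant. Then*
$$m^r_{\rm tr}(\epsilon)=\Theta\Big(\frac n{k\epsilon}\Big),\qquad m^a_{\rm tr}(\epsilon)=\Theta\Big(\frac n{k\epsilon^2}\Big),$$
*and the optimal total loss in realizable online learning is $\Theta(\frac nk\log\frac nk)$. The lower bounds use only binary trees and also hold for $\ell_{\rm lr}$.*

*Proof.* **Upper bounds.** Let $R$ contain each point of $V$ independently with probability $1/k$. For every $k$-tuple $A$,
$$p:=\Pr[|A\cap R|=3]=\binom k3k^{-3}\Big(1-\frac1k\Big)^{k-3}\ge\frac1{27e}.$$
Conditioned on this event, $A\cap R$ is a uniform triplet of $A$. Therefore
$$\ell_{\rm tr}(Z,Y)=p^{-1}\Pr_R\big[|A\cap R|=3,\ Z|_{A\cap R}\ne Y|_{A\cap R}\big].\tag{1}$$
The *$R$-projection* of $(A,Y)$ is $(A\cap R,Y|_{A\cap R})$ if $|A\cap R|=3$. Otherwise it is a dummy example on which no prediction errs. For fixed $R$, projection preserves independence and realizability.

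In the agnostic case, apply (1) and move the maximum over trees inside the expectation over $R$. By Lemma 2.3(2), the expected largest difference between true and empirical error is
$$O\big(\mathbb E\sqrt{|R|/m}\big)=O\big(\sqrt{n/(km)}\big).$$
Empirical risk minimization thus attains the stated bound.

In the realizable cases, run one triplet learner for each $R$ on the $R$-projections, and let $h_R$ be its current predictor. Given $A$, predict a tree $Z$ on $A$ that minimizes
$$D(Z)=p^{-1}\Pr_R\big[|A\cap R|=3,\ h_R(A\cap R)\ne Z|_{A\cap R}\big].$$
By (1), $\ell_{\rm tr}(Z,Y)\le D(Z)+D(Y)\le2D(Y)$. So the loss is at most $2/p$ times the average loss of the $h_R$. Lemma 2.3(1) gives expected error $O(\mathbb E|R|/m)=O(n/(km))$. Lemma 2.3(4) gives total online loss $O(\mathbb E[|R|\log(2|R|)])=O(\frac nk\log\frac nk)$.

**Realizable lower bounds.** Let $s=\lfloor k/3\rfloor$. Set aside $k-3s$ spare points and form $r=\lfloor3n/k\rfloor$ disjoint groups of $s$ other points. Given a binary tree on the groups, replace each leaf by a fixed binary tree on its group, and attach all other points above the root in a fixed order.

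Three groups together with the spare points form a $k$-tuple. Different orientations of the three groups give labels that differ on at least $s^3\ge(k/5)^3$ triplets, and so are at distance $\Omega(1)$ in both losses. Rounding a prediction to the nearest of the three possible labels gives a triplet learner on $r$ points. Its 0–1 loss is at most a constant times the original loss, so Lemma 2.3(5) applies.

**Agnostic lower bound.** Take $\lfloor n/k\rfloor$ disjoint tuples, each with a hidden sign $w$. On each tuple, let $Y_+$ be a ladder and let $Y_-$ be the reversed ladder. They differ on every triplet, so their distance $\delta$ is at least $1/3$ in either loss $\ell$. An example is a uniform tuple labeled by $Y_\sigma$, where $\mathbb E\sigma=\beta w$.

For a prediction $Z$, put $\phi=(\ell(Z,Y_-)-\ell(Z,Y_+))/\delta$. By the triangle inequality, $|\phi|\le1$ and the error of $Z$ is at least $\frac\delta2(1-\beta w\phi)$. The error of $Y_w$ is $\frac\delta2(1-\beta)$. By Lemma 2.4 with $\theta=1$, the expected excess error is at least $\beta/12$ whenever $m\le\lfloor n/k\rfloor/(8\beta^2)$. Take $\beta=24\epsilon$. ∎

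## 4 Leaf-Removal Distance and Online Learning

### 4.1 A semidefinite representation of trees

We use symmetric matrices indexed by three copies $v_1,v_2,v_3$ of each point $v\in V$. For distinct $a,b,c$, define the *score*
$$s_X(a,b,c)=X[a_1,b_2]+X[c_1,a_3]+X[c_1,b_3].$$
Let $\Gamma=23\lceil\log n\rceil$.

**Lemma 4.1.** *For every tree $T$ on $V$ there is a matrix $X^*\succeq0$ with diagonal entries at most $\Gamma$ such that $s_{X^*}(a,b,c)\ge1$ if $T$ satisfies $[a,b|c]$, and $s_{X^*}(a,b,c)\le-1$ otherwise.*

*Proof.* At each internal node, call one child with the most leaves *heavy*. Call the other children, and the edges leading to them, *light*. A root-to-leaf path has at most $\log n$ light edges. Let $\lambda(u,v)$ be the number of light edges between the root and $\mathrm{LCA}(u,v)$.

Order the leaves by two depth-first traversals, $<$ and $<'$. Both visit the heavy child last, and they visit the light children in opposite orders. Then $u$ precedes $v$ in both orders if and only if $v$ lies under the heavy child of $\mathrm{LCA}(u,v)$. Define
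$$F_2(u,v)=8\lambda(u,v)-7,\qquad F_3(u,v)=2\cdot\mathbf 1[u<v]+2\cdot\mathbf 1[u<'v]-4\lambda(u,v).$$
We will arrange that $X^*[u_1,v_j]=F_j(u,v)$ for $u\neq v$ and $j=2,3$. The score is then $4\Lambda+2\omega-7$, where
$$\Lambda=2\lambda(a,b)-\lambda(a,c)-\lambda(b,c)$$
and $\omega$ counts how many of $c<a$, $c<'a$, $c<b$, $c<'b$ hold. Up to exchanging $a$ and $b$, there are three cases.

**Case 1: $[a,b|c]$.** If $\lambda(a,b)>\lambda(a,c)$, then $\Lambda\ge2$. Otherwise $\Lambda=0$, and $a,b$ lie under the heavy child of $\mathrm{LCA}(a,c)$, so $\omega=4$. Either way the score is at least $1$.

**Case 2: $[a,c|b]$.** If $\lambda(a,c)>\lambda(a,b)$, then $\Lambda\le-1$. Otherwise $\Lambda=0$, and $b$ precedes $c$ in both orders, so $\omega\le2$. Either way the score is at most $-3$.

**Case 3: $[a|b|c]$.** Here $\Lambda=0$. At most one of $a,b$ lies under the heavy child of the common LCA, so $\omega\le3$ and the score is at most $-1$.

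To construct $X^*$, we write each $F_j$ as a weighted sum of rectangles $\mathbf 1_P(u)\mathbf 1_Q(v)$:

- The constant $1$ is the rectangle $V\times V$.
- The function $\lambda$ is the sum of $P\times P$ over the leaf sets $P$ below light edges. Each point is in at most $\log n$ of them.
- A linear order is the sum of (left half) $\times$ (right half) over a recursive halving of the order. Each point is in at most $\lceil\log n\rceil$ of them.

For each term $\alpha\mathbf 1_P(u)\mathbf 1_Q(v)$ of $F_j$, let $z$ be the vector that equals $1$ on the first copy of $P$, equals $\mathrm{sign}(\alpha)$ on the $j$-th copy of $Q$, and is zero elsewhere. Let $X^*$ be the sum of the matrices $|\alpha|zz^\top$. It is positive semidefinite and has the required entries. Its diagonal is at most $7+16\lceil\log n\rceil\le\Gamma$. ∎

### 4.2 The algorithm

The learner's scores need not come from a tree. To round them, we use a classical four-point condition (Adeleke and Neumann, 1998). Appendix A gives a short constructive proof.

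**Lemma 4.2.** *Suppose that every triplet of a set $U$ is given an orientation, and that on every four points these orientations come from a tree. Then they all come from one tree on $U$, which can be found in polynomial time.*

Let $E_{abc}$ be the symmetric matrix with $\langle X,E_{abc}\rangle=s_X(a,b,c)$ for all symmetric $X$. It is supported on five indices, all copies of $a,b,c$, and its spectral norm is at most $1$.

**Algorithm 1.** Set $\eta=1/(10\Gamma)$ and $W=0$. In each round, given a tuple $A$:

1. Compute the matrix exponential $X=\exp(W)$. For each triplet of $A$, if some ordering $(a,b,c)$ has $s_X(a,b,c)>0$, guess $[a,b|c]$ for one such ordering. Otherwise guess $[a|b|c]$.
2. While there are four remaining points on which the guesses do not come from a tree, set these four aside. Build a tree on the remaining points by Lemma 4.2, insert the other points arbitrarily, and predict the result $\hat Y$.
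3. Receive the label $Y$. Select one wrongly guessed triplet from each quadruple set aside. Also select a maximal family of disjoint wrongly guessed triplets among the remaining points.
4. For each selected triplet, choose an ordering with $y_{abc}\,s_X(a,b,c)\le0$, where $y_{abc}=1$ if $Y$ satisfies $[a,b|c]$ and $y_{abc}=-1$ otherwise. Let $Z=\sum y_{abc}E_{abc}$ over these orderings, and update
$$W\gets W+\eta Z-\eta^2Z^2.$$

In Step 3, each quadruple contains a wrong guess because $Y$ is a tree. The ordering in Step 4 also exists. A wrong guess $[a,b|c]$ has positive score and $y_{abc}=-1$. After a wrong guess $[a|b|c]$, all scores on the triplet are nonpositive, and some ordering has $y=1$.

**Theorem 4.3.** *For every sequence $(A_t,Y_t)$ of labeled tuples of arbitrary sizes and every tree $T$ on $V$, Algorithm 1 satisfies*
$$\sum_t d(\hat Y_t,Y_t)\le O(n\log^3n)+O(\log n)\sum_t d(T|_{A_t},Y_t).$$

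*Proof.* Let $\mu_t$ be the number of triplets selected in round $t$. After deleting the quadruples and the selected triplets, all remaining guesses are correct and are realized by $\hat Y_t$. Hence $d(\hat Y_t,Y_t)\le4\mu_t$.

The selected triplets are disjoint, so $Z_t$ is block diagonal. Thus $\|Z_t\|\le1$, and $Z_t$ is supported on $5\mu_t$ indices. By Step 4, $\langle X_t,Z_t\rangle\le0$.

We use the Golden–Thompson inequality $\mathrm{tr}\,e^{M+M'}\le\mathrm{tr}(e^Me^{M'})$ for symmetric matrices, and the bound $e^{x-x^2}\le1+x$ for $|x|\le1/2$. They give
$$\mathrm{tr}\,X_{t+1}\le\mathrm{tr}\big(X_t\,e^{\eta Z_t-\eta^2Z_t^2}\big)\le\mathrm{tr}\,X_t+\eta\langle X_t,Z_t\rangle\le\mathrm{tr}\,X_t .$$
Since $\mathrm{tr}\,X_1=3n$, the eigenvalues of $W$ never exceed $\ln(3n)$. For the matrix $X^*$ of Lemma 4.1, it follows that
$$\langle X^*,W\rangle\le3n\Gamma\ln(3n).\tag{2}$$

We next bound $\langle X^*,W\rangle$ from below. Let $o_t=d(T|_{A_t},Y_t)$. Some set of $o_t$ leaves meets every triplet on which $T$ and $Y_t$ differ, so at most $o_t$ selected triplets are of this kind. Each of them contributes at least $-3\Gamma$ to $\langle X^*,Z_t\rangle$, because the entries of $X^*$ have absolute value at most $\Gamma$. Every other selected triplet contributes at least $1$. Hence
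$$\langle X^*,Z_t\rangle\ge\mu_t-4\Gamma o_t.$$
Moreover, $Z_t^2$ is dominated in the semidefinite order by the coordinate projection onto its support, so $\langle X^*,Z_t^2\rangle\le5\Gamma\mu_t$. Summing the updates and using $5\Gamma\eta=1/2$,
$$\langle X^*,W\rangle\ge\eta\sum_t\Big(\frac{\mu_t}2-4\Gamma o_t\Big).$$
With (2), this gives $\sum_t\mu_t\le60\,n\Gamma^2\ln(3n)+8\Gamma\sum_to_t$. ∎

The algorithm runs in polynomial time. It suffices to compute $X_t$ with entrywise error $1/(nt^2)$, which adds only $O(1)$ to the trace bound over all rounds.

**Corollary 4.4.** *From $m$ realizable examples, one can compute in polynomial time a predictor that misplaces $O(n\log^3 n/m)$ leaves of a new tuple in expectation. In particular, $m^r_{\rm lr}(\epsilon)=O\big(\frac{n\log^3n}{k\epsilon}\big)$.*

*Proof.* Run Algorithm 1 on the examples and return the predictor used in a uniformly random round. The predictor of round $t$ is independent of the $t$-th example. So the expected number of misplaced leaves is $\frac1m\mathbb E\sum_td(\hat Y_t,Y_t)$. ∎

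## 5 Agnostic Learning and Locally Decodable Codes

Theorem 4.3 retains the gain of a factor $k$ if we accept $O(\log n)$ times the optimal error. We now show that an additive guarantee is far more expensive.

Throughout this section, $q\ge8$ is a power of two, $n\geq k\geq q^3$, and
$$t=\lfloor\log_qk\rfloor-2,\qquad r=\frac{q^t-1}{q-1},\qquad N=q^t+r=qr+1,\qquad K=\binom{q-2+t}{t}.$$
These parameters satisfy
$$(4q+1)N\le q^{t+2}\le k<q^{t+3}\le q^4r.\tag{3}$$
We use the following form of the Reed–Muller code, proved in Appendix A.

**Lemma 5.1.** *There are families $M_1,\dots,M_K$, each consisting of $r$ disjoint $q$-element subsets of $[N]$, with the following property. For every $w\in\{\pm1\}^K$ there is $x^w\in\{\pm1\}^N$ such that $\prod_{j\in e}x^w_j=w_i$ for all $i$ and all $e\in M_i$.*

For $x\in\{\pm1\}^N$, put
$$\phi_i(x)=\frac1r\sum_{e\in M_i}\prod_{j\in e}x_j.$$
Then $|\phi_i(x)|\le1$ and $\phi_i(x^w)=w_i$.

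### 5.1 Encoding strings as trees

A partition with at least two blocks defines a *flat tree*. The root has one child for each block, and this child is the parent of the points of the block. A singleton block is simply a leaf attached to the root.

Fix a $k$-tuple. By (3), it contains $N$ disjoint *cells* of size $4q+1$. Cell $j$ consists of a point $z_j$ and two groups $B_j^+,B_j^-$ of $2q$ points each. Points outside the cells are *padding*, and are singleton blocks in every partition below.

For $x\in\{\pm1\}^N$, let $T_x$ be the flat tree with blocks $B_j^{x_j}\cup\{z_j\}$ and $B_j^{-x_j}$ for $j\in[N]$. We write $T_+$ and $T_-$ for the trees of the two constant strings.

**Lemma 5.2** (Decoding). *There are numbers $c$ and $\kappa\ge1/q$, and for each $i\in[K]$ and $\sigma\in\{\pm1\}$ a random flat tree $Y_{i,\sigma}$, such that for all $x\in\{\pm1\}^N$,*
$$\mathbb E\,d(T_x,Y_{i,\sigma})=c-\frac{\kappa r}2\,\sigma\,\phi_i(x).$$

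*Proof.* Split every group into a first and a second half of size $q$. For each $e\in M_i$, fix a cyclic order on $e$, and write $j'$ for the successor of $j$. Choose signs $(\xi_j)_{j\in e}$ uniformly subject to $\prod_{j\in e}\xi_j=-\sigma$. For each $j\in e$, the tree $Y_{i,\sigma}$ has two blocks:

- $P_j$ consists of $z_j$ and the first halves of $B_j^+$ and $B_j^-$.
- $Q_j$ consists of the second halves of $B_j^{-\xi_j}$ and $B_{j'}^{\xi_{j'}}$.

For the one index $j$ that $M_i$ does not cover, the blocks are $B_j^+$, $B_j^-$ and $\{z_j\}$.

Consider a set $U$ that is not contained in a block of either partition. Two flat trees agree on $U$ if and only if their partitions agree on $U$. The largest set on which two partitions agree is given by a maximum-weight matching between their blocks, where a pair of blocks is weighted by the size of its intersection. Here blocks have at most $2q+1$ points, which is less than the matching weight computed below. So $k-d(T_x,Y_{i,\sigma})$ equals the maximum matching weight.

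The padding and the uncovered cell contribute a constant. Each $e\in M_i$ contributes a cycle of length $4q$, in which we name the blocks of $T_x$ by their groups:
$$\cdots\;-\;B_j^{\xi_j}\;-\;P_j\;-\;B_j^{-\xi_j}\;-\;Q_j\;-\;B_{j'}^{\xi_{j'}}\;-\;\cdots$$
The $q$ edges between $P_j$ and $B_j^{x_j}$ have weight $q+1$, and all other edges have weight $q$. The two perfect matchings of the cycle have weights
$$2q^2+|\{j\in e:x_j=\xi_j\}|\qquad\text{and}\qquad 2q^2+|\{j\in e:x_j=-\xi_j\}|.$$
Any other matching has weight at most $(2q-1)q+q=2q^2$. Therefore
$$d(T_x,Y_{i,\sigma})=c_0-\frac12\sum_{e\in M_i}\Big|\sum_{j\in e}\xi_jx_j\Big|,\tag{4}$$
where $c_0$ does not depend on $x$, $i$ or $\xi$.

To take the expectation, let $u\in\{\pm1\}^q$ be uniform. For an even integer $s$,
$$\mathbb E\big[u_1u_2\,|s+u_1+u_2|\big]=\tfrac14\big(|s+2|+|s-2|-2|s|\big)=\mathbf 1[s=0].$$
If $u_3+\dots+u_q=0$, then $u_3\cdots u_q=(-1)^{(q-2)/2}=-1$. Hence
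$$\mathbb E\Big[\Big|\sum_ju_j\Big|\prod_ju_j\Big]=-\kappa,\qquad\text{where }\kappa=\Pr[u_3+\dots+u_q=0].$$
We have $\kappa\ge1/q$, since $0$ is the most likely of $q-1$ possible values.

On $e$, the distribution of $\xi$ has density $1-\sigma\prod_{j\in e}\xi_j$ with respect to the uniform distribution. Substituting $u_j=\xi_jx_j$ gives
$$\mathbb E\Big|\sum_{j\in e}\xi_jx_j\Big|=\mathbb E\Big|\sum_ju_j\Big|+\kappa\sigma\prod_{j\in e}x_j.$$
Inserting this in (4) proves the lemma. ∎

### 5.2 Rounding arbitrary predictions

A learner is free to predict trees that are not of the form $T_x$. The next lemma shows that the labels $T_+$ and $T_-$ penalize such predictions.

**Lemma 5.3** (Rounding). *For a tree $Z$ on the tuple, let $\Delta(Z)=d(Z,T_+)+d(Z,T_-)-N$. There is a string $x=x(Z)$ with $d(Z,T_x)\le(4q+1)\Delta(Z)$. Moreover, $\Delta(T_x)=0$ for all $x$.*

*Proof.* Let $S_\pm$ be a minimum deletion set for $Z$ and $T_\pm$. Let $s_j$ be the number of points of cell $j$ in $S_+$ plus the number in $S_-$.

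The trees $T_+$ and $T_-$ agree outside $S_+\cup S_-$, and they differ on every triplet $\{z_j,u,v\}$ with $u\in B_j^+$ and $v\in B_j^-$. So $s_j\ge1$, and if $s_j=1$ then the point counted is $z_j$. Call cell $j$ *good* if $s_j=1$, and choose $x_j$ so that $z_j\notin S_{x_j}$. Choose the other $x_j$ arbitrarily.

Each cell that is not good, and each padding point in $S_+\cup S_-$, contributes at least $1$ to $\Delta(Z)$. Delete these cells and points. This removes at most $(4q+1)\Delta(Z)$ points. What remains is a set $U$ disjoint from $S_+\cup S_-$, together with the points $z_j$ of the good cells.

The trees $Z$ and $T_x$ agree on $U$, and on $U\cup\{z_j\}$ for each good $j$. Hence, in $Z$, the lowest ancestor of $z_j$ that has a descendant in $U$ is the LCA of $B_j^{x_j}$. These ancestors are distinct for distinct $j$. So the restriction of $Z$ to the remaining points is obtained from $Z|_U$ by adding each $z_j$ as a child of this node. This is also the restriction of $T_x$.

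In particular $\Delta\ge0$. Finally, deleting the points $z_j$ on which the strings differ shows that $d(T_x,T_+)+d(T_x,T_-)\le N$. ∎

### 5.3 The lower bound

**Theorem 5.4.** *For every $\epsilon\le q^{-9}$,*
$$m^a_{\rm lr}(\epsilon)\ \ge\ \frac nk\cdot\frac{1}{q^{16}\epsilon^2}\binom{q-2+t}{t}.$$

*Proof.* Fix $g=\lfloor n/k\rfloor$ disjoint $k$-tuples, and give each an independent uniform message $w\in\{\pm1\}^K$. Let $\theta=1/(9q)$ and $\beta=72q^6\epsilon\le1/2$. To generate an example, choose one of the tuples uniformly and label it as follows:

- With probability $1-\theta$, the label is $T_+$ or $T_-$, chosen uniformly.
- With probability $\theta$, choose $i\in[K]$ uniformly and a sign $\sigma$ of mean $\beta w_i$, and draw the label $Y_{i,\sigma}$.

For one tuple, let $L(Z)$ be the expected value of $d(Z,\cdot)$ on its label. Let $x=x(Z)$. By Lemma 5.3 and the triangle inequality,
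$$L(Z)-L(T_x)\ge\Big(\frac{1-\theta}2-\theta(4q+1)\Big)\Delta(Z)\ge0.$$
Since $\Delta(T_x)=\Delta(T_{x^w})=0$, Lemma 5.2 gives
$$L(T_x)-L(T_{x^w})=\frac{\theta\beta\kappa r}2\cdot\frac1K\sum_{i=1}^K\big(1-w_i\phi_i(x)\big).$$
The tuples are disjoint, so a single tree on $V$ restricts to the corresponding $T_{x^w}$ on each of them.

Our examples can be simulated from the samples of Lemma 2.4 with $|J|=gK$. If $Z$ is the learner's prediction on a tuple, then $\phi_i(x(Z))$ is an estimate in the sense of that lemma. Thus for $m\le gK/(8\theta\beta^2)$, the expected excess error in $\ell_{\rm lr}$, averaged over the messages, is at least
$$\frac{\theta\beta\kappa r}{4k}\ge\frac{\beta}{36q^6}=2\epsilon,$$
where we used (3). The same bound holds for some fixed choice of messages. Finally, $g\ge n/(2k)$ and $q\geq 8$ give
$$\frac{gK}{8\theta\beta^2}\ge\frac{nK}{9216\,kq^{11}\epsilon^2}\ge\frac{nK}{kq^{16}\epsilon^2}.\qquad∎$$

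**Corollary 5.5.** *Fix $\gamma\in(0,1]$. For all sufficiently large $k$, all $n\ge k$ and all $\epsilon\le(\log k)^{-20/\gamma}$,*
$$\frac n{k^\gamma\epsilon^2}\ \le\ m^a_{\rm lr}(\epsilon)\ \le\ O\Big(\frac{n\log(k/\epsilon)}{\epsilon^2}\Big).$$

*Proof.* Let $q$ be the least power of two that is at least $(2\log k)^{2/\gamma}$. For large $k$ we have $q\geq 8$, $q^3\le k$, $q^{19}\le k^{\gamma/2}$ and $\epsilon\le q^{-9}$. Since $2t\le q^{\gamma/2}$ and $q^t>k/q^3$,
$$K\ge\Big(\frac q{2t}\Big)^t\ge q^{(1-\gamma/2)t}\ge\frac{k^{1-\gamma/2}}{q^3}.$$
Theorem 5.4 now gives the lower bound.

For the upper bound, the losses of a tree on $m$ examples are determined by its orientations of at most $mk^3$ triplets. Apply Lemma 2.3(3), symmetrization and Massart's finite class bound. They show that empirical risk minimization has expected excess error $O\big(\sqrt{n\log(2+mk^3/n)/m}\big)$. ∎

Theorem 5.4 also has a consequence at constant accuracy. For fixed $q$ and $\epsilon=q^{-9}$, it gives $\Omega_q(\frac nk\log^{q-2}k)$ samples. So no bound of the form $f(\epsilon)\frac nk\log^Cn$ holds, for any function $f$ and constant $C$. The case $k=n$ bounds the number of samples needed to approximate a consensus tree under the leaf-removal distance.

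## 6 Conclusion

With partial credit, a labeled $k$-tuple is worth about $k$ labeled triplets. This holds up to constants for the triplet distance, and up to logarithmic factors for realizable learning under the leaf-removal distance. It fails almost completely for agnostic learning under the leaf-removal distance.

We leave three questions open. First, we do not know whether the factor $\log^3n$ in Corollary 4.4 can be removed. Second, our realizable learners predict a tree for each tuple, and we do not know whether the same bounds are attainable by outputting a single tree on $V$. Third, Theorem 5.4 uses non-binary trees, and the agnostic leaf-removal problem for binary trees remains open.

## A Missing Proofs

*Proof of Lemma 2.4.* Condition on all coordinates of $w$ except $w_i$. The distributions of one sample under $w_i=1$ and $w_i=-1$ have KL divergence
$$\frac\theta{|J|}\,\beta\ln\frac{1+\beta}{1-\beta}\le\frac{4\theta\beta^2}{|J|}.$$
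For $m$ samples the divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$. This distance bounds
$$\mathbb E[w_i\phi_i]=\tfrac12\big(\mathbb E[\phi_i\mid w_i=1]-\mathbb E[\phi_i\mid w_i=-1]\big).\qquad∎$$

*Proof of Lemma 4.2.* For distinct $a,b\in U$, let $C_{ab}$ consist of $a$, $b$ and all $x$ for which the orientation of $\{a,b,x\}$ is not $[a,b|x]$.

Fix distinct $a,b,c$. For any $x\in U$, the orientations on $\{a,b,c,x\}$ come from a tree. In this tree, $x\in C_{ab}$ if and only if $x$ lies below $\mathrm{LCA}(a,b)$, and likewise for $C_{ac}$ and $C_{bc}$. Hence the orientation $[a,b|c]$ implies $C_{ab}\subsetneq C_{ac}=C_{bc}$, where $c$ witnesses strictness. The orientation $[a|b|c]$ implies that the three sets are equal.

So $|C_{ab}|$ defines an ultrametric on $U$. The tree of its balls, ordered by inclusion, has exactly the given orientations. ∎

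*Proof of Lemma 5.1.* The polynomials over $\mathbb F_q$ in $t$ variables of total degree at most $q-2$ form a $K$-dimensional space of functions on $\mathbb F_q^t$. So there are points $p_1,\dots,p_K$ at which their values can be prescribed arbitrarily.

Identify $[N]$ with $\mathbb F_q^t$ together with $r$ auxiliary indices. There are $r$ lines through $p_i$. For each of them, put in $M_i$ the set consisting of its $q-1$ other points and one auxiliary index, using a different auxiliary index for each line. These sets are disjoint.

Let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. Given $w$, choose a polynomial $f$ as above with $\chi(f(p_i))=w_i$ for all $i$. Set $x^w_u=\chi(f(u))$ for $u\in\mathbb F_q^t$, and set the auxiliary coordinates to $1$.

A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F_q$. Hence $f$ sums to zero on every line. In characteristic two, this means that the values of $f$ at the other points of a line through $p_i$ sum to $f(p_i)$. Applying $\chi$ completes the proof. ∎
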